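# THE PRICE OF DEPENDENT SAMPLES IN AVERAGE REWARD MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of learning an ε-optimal stationary policy in a weakly communicating Average Reward Markov Decision Process (AMDP) whose optimal bias has span at most a known $H\ge1$. When different state-action pairs are sampled independently, $\tilde O(H/\varepsilon^2)$ samples per pair suffice. We ask what happens when each pair still receives i.i.d. samples, but the samples of different pairs may be coupled arbitrarily.

The optimal gain can still be estimated at the usual rate, but a policy cannot be learned at that rate. For two actions, constant confidence, $H\ge8$, $\varepsilon\le1/128$ and a number of states at least a fixed power of $H/\varepsilon$, the minimax number of samples per pair is $\Theta(H^3\varepsilon^{-4}\log|S|)$. We then show that logarithmically many independent empirical kernels, each with arbitrarily dependent rows, restore the rate $\tilde O(H/\varepsilon^2)$ for every $\varepsilon\in(0,1]$ and any number of states. The algorithm accepts inexact solvers and amplifies their relative error by only a logarithmic factor. We prove analogous results for Discounted Markov Decision Processes (DMDP).

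## 1 INTRODUCTION

A standard way to solve an AMDP with a simulator is to estimate the transition kernel, choose a discount factor $\gamma$ close to one, and solve the empirical DMDP. Write $T=1/(1-\gamma)$. The optimal *value* is relatively easy to analyze, because it is enough to apply a concentration inequality to the fixed vector $V^*$ in each row of the kernel. The *policy* is harder, because it depends on the data. The generic passage from values to policies loses a factor $T$ (Singh & Yee, 1994).

Model-based analyses avoid this loss in one of two ways. The first uses row-wise concentration and union bounds, and requires the error ε to shrink as the number of states grows. The second leaves one row out, and requires the rows to be independent.

Sapronov & Yudin take the first route. They give a span-based bound that allows an inexact solver, note that they need no decoupling argument, and leave a wider range of ε as future work. This raises a basic question: is independence between rows only a convenience of the proofs, or does the learner need it?

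We show that the learner needs it, and that a small amount is enough.

1. Given one empirical kernel with dependent rows and a polynomially large state space, the Singh–Yee loss is unavoidable for every algorithm that returns a stationary policy. For AMDP the best error with $n$ samples per pair is then of order $n^{-1/4}$ rather than $n^{-1/2}$ (Theorem 2).
2. Given $k$ independent kernels of this kind and a known span bound, the factor $T$ falls to $O(kT^{1/k})$. It is logarithmic for $k=\lfloor\log_2T\rfloor$ (Theorem 1).

### 1.1 Literature Review

Table 1 compares results for the discounted problem. Gheshlaghi Azar et al. (2013) obtained the optimal policy rate in a range of ε that shrinks with $|S|$. Agarwal et al. (2020) and Li et al. (2020) removed this restriction by leave-one-out arguments. Zurek & Chen (2023; 2024) obtained span-based bounds. Zurek & Chen (2026) settled the AMDP rate for nonadaptive sampling at $\Theta(H\varepsilon^{-2}\log(|S||A|/\delta))$ per pair. These leave-one-out results assume independent rows.

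Chen, Lu & Zhang (2026) reach the optimal rate, up to logarithms, by a model-free method that draws fresh samples in each of $\tilde\Theta(T)$ iterations. The rate in our upper bound is therefore not new. What is new is that logarithmically many independent groups of data suffice, whatever the dependence between rows inside a group.

| Reference | Samples per pair | Range of ε | Independence between rows |
|---|---|---|---|
| Gheshlaghi Azar et al. (2013) | $\tilde O(T^3/\varepsilon^2)$ | $\varepsilon\lesssim\sqrt{T/\lvert S\rvert}$ | no leave-one-out |
| Sapronov & Yudin | $\tilde O(HT^2/\varepsilon^2)$ | $\varepsilon\lesssim\min\{1,\sqrt{H/\lvert S\rvert}\}$ | no leave-one-out |
| Zurek & Chen (2023) | $\tilde O(HT^2/\varepsilon^2)$ | $\varepsilon\le H$ | used |
| This paper, one kernel | $O(HT^4\log(\lvert S\rvert\lvert A\rvert)/\varepsilon^2)$, tight in the regime of Theorem 2 | $\varepsilon\le H$ | not assumed |
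| This paper, $\lfloor\log_2T\rfloor$ independent kernels | $\tilde O(HT^2/\varepsilon^2)$ | $\varepsilon\le H$ | not assumed |

Table 1: Policy learning in DMDP at constant confidence.

Several of our tools have precedents.

- Re-anchoring with geometrically stronger regularization is the recursive regularization of Allen-Zhu (2018), developed for Euclidean optimization.
- The resolvent inequality in Lemma 4 is classical (Crandall & Liggett, 1971). Diakonikolas (2025) uses inexact resolvents with increasing parameters, whereas ours decrease.
- Lemma 3 is a total variance argument in the spirit of Gheshlaghi Azar et al. (2013) and Zurek & Chen (2023).
- Our lower bound hides a small model behind a random partition of many states, as in Foster et al. (2022), and finishes with a symmetry argument of Assouad type.

### 1.2 Problem Setup

An MDP $(S,A,P,r)$ has finite state and action sets, an unknown kernel $P$ and known rewards $r(s,a)\in[0,1]$. Policies are stationary and may be randomized. We write $\|\cdot\|$ for the maximum norm and $\mathrm{sp}(V)=\max V-\min V$.

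In a DMDP, $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$, and $V^*$ is the optimal value. A policy is ε-optimal if $\|V^*-V^\pi\|\le\varepsilon$. We assume $T\ge2$.

In an AMDP, $\rho^\pi(s)$ is the long-run average reward from $s$. If the MDP is weakly communicating, the optimal gain $\rho^*$ is constant, and an optimal bias $h^*$ satisfies

$$\rho^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\}\tag{1}$$

(Puterman, 2014). A policy is ε-optimal if $\rho^\pi(s)\ge\rho^*-\varepsilon$ for all $s$. The parameter $H$ is a known upper bound on $\mathrm{sp}(h^*)$ for AMDP and on $\mathrm{sp}(V^*)$ for DMDP.

## 2 MAIN RESULT

A **batch of size $n$** is a random kernel $\hat P$ in which each row $\hat P_{s,a}$ has the law of the empirical distribution of $n$ i.i.d. draws from $P_{s,a}$. Nothing is assumed about the joint law of the rows, and that law may depend on the MDP. Row-wise concentration inequalities and union bounds are valid for every batch.

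The noise of the ordinary Bellman residual varies from row to row, so we normalize it. Fix $0<B\le2T$ and let $\psi(d)=\min\{d^2,B^2\}/(8B)$. For a kernel $Q$ and $V\in\mathbb R^S$, define

$$\Delta_Q(V)(s,a)=r(s,a)+\gamma Q_{s,a}V-V(s),$$

$$w_Q(V)(s,a)=1+\sum_{s'}Q(s'|s,a)\,\psi\big(V(s')-V(s)\big),$$

$$R_Q(V)=\mathrm{clip}\left(\frac{\Delta_Q(V)}{w_Q(V)}\right),\qquad G_Q(V)(s)=V(s)+\frac12\max_aR_Q(V)(s,a),\tag{2}$$

where clip is the projection onto $[-1,1]$. The upper bound rests on four lemmas, proved in Appendix A.

**Lemma 1.** *For every kernel $Q$, the map $R_Q$ is $\frac52$-Lipschitz and $G_Q$ is nonexpansive in the maximum norm.*

**Lemma 2.** *Let $V$ be fixed with $\mathrm{sp}(V)\le B$, let $\hat P$ be a batch of size $n$, and let $\beta>0$. With probability at least $1-4|S||A|e^{-\beta}$,*

$$\|R_{\hat P}(V)-R_P(V)\|\le3\sqrt{B\beta/n}.$$

**Lemma 3.** *Let $\pi$ be a deterministic policy with value $V_Q^\pi$ under the kernel $Q$. Suppose $\mathrm{sp}(V)\le B$, $-T\le V\le2T$ and $0\le\alpha<1$.*

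- *If $R_Q(V)(s,\pi(s))\ge-\alpha$ for all $s$, then $V_Q^\pi\ge V-5\alpha T$.*
- *If $R_Q(V)(s,\pi(s))\le\alpha$ for all $s$, then $V_Q^\pi\le V+5\alpha T$.*

For an anchor $U$ and a horizon $\tau>0$, let $J_{Q,\tau}(U)$ be the solution $X$ of

$$X=\frac{U+\tau G_Q(X)}{1+\tau}.\tag{3}$$

The right side is a contraction with factor $\tau/(1+\tau)$, so the solution exists and is unique.

**Lemma 4.** *Let $X=J_{Q,\tau}(U)$. For every vector $Y$ and every kernel $Q'$,*

$$\|X-Y\|\le\|U-Y\|+\tau\|G_Q(Y)-Y\|,\tag{4}$$

$$\|G_Q(X)-X\|\le\|G_Q(Y)-Y\|+2\|U-Y\|/\tau,\tag{5}$$

$$\|J_{Q',\tau}(U)-X\|\le\tau\|G_{Q'}(X)-G_Q(X)\|.\tag{6}$$

By (6), the statistical error at horizon $\tau$ is proportional to $\tau$. By (5), the next stage turns it into a residual after dividing by its own horizon. We can therefore shorten the horizon geometrically, paying only the ratio of consecutive horizons at each stage.

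---

**Algorithm 1** Planning with Shrinking Horizons

**Input:** independent batches $\hat P_1,\dots,\hat P_k$ of size $n$, discount factor $\gamma$, span parameter $B$, solver tolerance $\zeta\ge0$

1. Set $b=T^{1/k}$ and $\tau_i=Tb^{1-i}$ for $i=1,\dots,k$.
2. Compute $U_1$ with $\|U_1-\hat V^*\|\le\zeta\tau_1$, where $\hat V^*$ is the optimal value of the DMDP $(\hat P_1,r,\gamma)$.
3. For $i=2,\dots,k$, compute $U_i$ with $\|U_i-J_{\hat P_i,\tau_i}(U_{i-1})\|\le\zeta\tau_i$.
4. **Return** $\pi(s)\in\arg\max_aR_{\hat P_k}(U_k)(s,a)$.

Any solver may be used at stage $i$, provided it does not look at later batches.

---

**Theorem 1.** *Let $1\le k\le\log_2T$, $\mathrm{sp}(V^*)\le B/2\le T$ and $\delta\in(0,1)$. Put*

$$\beta=\log\frac{4k|S||A|}{\delta},\qquad\eta=15\sqrt{\frac{B\beta}{n}}+\zeta .$$

*With probability at least $1-\delta$, Algorithm 1 satisfies $\|U_1-V^*\|\le\eta T$ and, provided $24\eta T\le B$,*

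$$\|V^*-V^\pi\|\le33\,kT^{1/k}\,\eta T.\tag{7}$$

**Corollary 1.** *There is an absolute constant $C$ such that, for $1\le k\le\log_2T$, Algorithm 1 returns an ε-optimal policy with probability at least $1-\delta$ in each of the following cases.*

*(a) The problem is a DMDP with $\mathrm{sp}(V^*)\le H\le T$ and $0<\varepsilon\le H$, and*

$$B=2H,\qquad\zeta\le\frac{\varepsilon}{66kT^{1+1/k}},\qquad n\ge Ck^2T^{2/k}\,\frac{HT^2\beta}{\varepsilon^2}.$$

*(b) The problem is a weakly communicating AMDP with $H\ge\max\{1,\mathrm{sp}(h^*)\}$ and $0<\varepsilon\le1$, and*

$$T=\frac{2H}{\varepsilon},\qquad B=4H,\qquad\zeta\le\frac{\varepsilon}{132kT^{1/k}},\qquad n\ge Ck^2T^{2/k}\,\frac{H\beta}{\varepsilon^2}.$$

*With the choices of $T$ and $B$ in (b), a single batch with $n\ge CH\beta/\varepsilon^2$ and $\zeta\le\varepsilon/4$ already gives $\|U_1/T-\rho^*\|\le\varepsilon$ with probability at least $1-\delta$.*

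For $k=1$ the policy bounds are $O(HT^4\beta/\varepsilon^2)$ and $O(H^3\beta/\varepsilon^4)$. The next theorem shows that both are optimal up to a constant on large state spaces.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Consider either*

*(a) DMDP with $T\ge256$, $8\le H\le T$, $0<\varepsilon\le H/1024$, and $\Lambda=HT^4/\varepsilon^2$; or*

*(b) AMDP with $H\ge8$, $0<\varepsilon\le1/128$, and $\Lambda=H^3/\varepsilon^4$.*

*Let $\bar S\ge\Lambda^{28}$ and $1\le n\le c\Lambda\log\bar S$. Take any randomized algorithm that maps one batch to a stationary policy. Then there are a communicating MDP with at most $\bar S$ states, two actions and span at most $H$, and a batch of size $n$ for it, on which the output fails to be ε-optimal with probability at least $0.9$.*

*Moreover, with $D=\lfloor\bar S^{1/14}\rfloor$, any $D$ fixed rows of this batch are within total variation distance $1/D$ of being independent.*

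We make three remarks.

First, an argument that uses only the marginal laws of the rows of one kernel cannot prove the usual rate for all $|S|$ and ε, whichever algorithm it analyzes. Some restriction linking the two, as in Sapronov & Yudin, is necessary. This remains true if polynomially many rows at a time are known to be almost independent.

Second, for $k=\lfloor\log_2T\rfloor$ we have $T^{1/k}\le4$. The AMDP sample size is then $kn=O(H\varepsilon^{-2}\beta\log^3(2H/\varepsilon))$ per pair. A relative solver error $\zeta$ at every stage contributes $O(\zeta T\log T)$ to (7), compared with $O(\zeta T^2)$ in the Singh–Yee bound. For $0<\zeta\le1/2$, plain fixed-point iteration completes all stages in $O(T\log(1/\zeta))$ operator evaluations, because the horizons sum to at most $2T$.

Third, consider a simulator that reuses the same $n$ independent random seeds for all state-action pairs. If the learner knows which seed produced each sample, it can split the seeds into independent batches and apply Theorem 1. Theorem 2 concerns data for which no such split is given.

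## 3 HARD ENVIRONMENT

The environment asks for $\ell$ decisions in a row. Each wrong decision lowers a later reward by an amount that is just too small to detect. With independent rows, the learner could compare many mistakes with few mistakes and see the accumulated difference. Our batch shows each decision a separate copy of the future, so this comparison is unavailable.

### 3.1 Setup

Fix integers $m\ge4$, $\ell\ge32$ and $D\ge\max\{\ell,m,n+1\}$, and put $N=D^{10}$. Fix $\kappa>0$ with $\ell\kappa\le1/2$. In this section $\gamma=1$ stands for the average reward case, and we assume $\gamma^m\ge1/2$. Put

$$q_0=\frac1{\gamma+\dots+\gamma^m}\le\frac2m,\qquad q_j=(1-j\kappa)q_0\in[q_0/2,\,1/2],\quad0\le j\le\ell .$$

**Decisions.** Layer $0$ consists of one state $o$, which forms the class $C(0,0)$. For $1\le t\le\ell$, layer $t$ is partitioned into classes $C(t,0),\dots,C(t,t)$ of $N$ states each. A state of $C(t,j)$ with $t<\ell$ has two actions, both with reward $1/2$:

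- its *good* action leads to a uniform state of $C(t+1,j)$;
- its *bad* action leads to a uniform state of $C(t+1,j+1)$.

Thus $j$ counts the mistakes made so far.

**Payoff.** Each $z\in C(\ell,j)$ is the first state of its own chain of $\ell$ *coin states*, which have reward $0$. From a coin state, with probability $q_j$, the process passes through $m$ *bonus states* with reward $1$ and then reaches the next coin state. Otherwise it goes there directly. After the last coin and its possible bonus, it returns to $o$. The two actions coincide at coin and bonus states.

An *instance* is specified by the partitions and the names of the good actions. Everything else is common to all instances. There are at most $6\ell^2mN\le D^{14}$ states. Every state is reachable from $o$, and every policy returns to $o$ in bounded time, so the MDP is communicating. An *episode* is the period between consecutive visits to $o$. Let $M(\pi)$ be the expected number of bad actions in an episode.

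### 3.2 The Span and the Cost of Mistakes

Subtract $1/2$ from all rewards. Decisions then contribute nothing. A coin state reached after $j$ mistakes contributes, together with its possible bonus,

$$-\tfrac12+\tfrac12q_j(\gamma+\dots+\gamma^m)=-j\kappa/2\tag{8}$$

in expectation, discounted to the time of the visit.

**Average reward.** Let $h(s)$ be the expected centered reward collected before the next visit to $o$ when only good actions are used. By (8), $h(o)=0$, $h=-\ell j\kappa/2$ on $C(t,j)$, and $-\ell^2\kappa/2\le h\le m/2$ everywhere. The pair $(1/2,h)$ solves (1). Backward induction from $o$ shows that the solution is unique up to an additive constant.

An episode has expected length at most $2\ell+\ell mq_0=3\ell$ and expected centered reward $-\ell\kappa M(\pi)/2$. The renewal-reward theorem gives

$$\mathrm{sp}(h^*)\le\frac{m+\ell^2\kappa}2,\qquad\rho^*-\rho^\pi(s)\ge\frac{\kappa M(\pi)}6\quad\text{for all }s.\tag{9}$$

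**Discounted reward.** Assume $8\ell\le T$. By (8), $V^*(o)=T/2$ and $-\ell^2\kappa/2\le V^*-T/2\le m/2$. Given the number of mistakes, each coin of the first episode is visited at expected time at most $2\ell+\ell mq_0\le4\ell$. By Jensen's inequality, its expected discount is at least $\gamma^{4\ell}\ge1/2$. Later episodes contribute nonpositive amounts. Hence

$$\mathrm{sp}(V^*)\le\frac{m+\ell^2\kappa}2,\qquad V^*(o)-V^\pi(o)\ge\frac{\ell\kappa M(\pi)}4.\tag{10}$$

### 3.3 Result

**Proposition 1.** *Suppose $8n\kappa^2\le m\log D$. One can assign a batch of size $n$ to every instance so that:*

*(i) any $D$ fixed rows are within total variation distance $1/D$ of being independent;*

*(ii) for every algorithm there is an instance on which its output satisfies $M(\pi)\ge\ell/5$ with probability at least $0.9$.*

The batch is constructed in Appendix A.6. Theorem 2 follows from (9), (10) and a choice of parameters (Appendix A.7).

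## 4 CONCLUSION

Independence between state-action pairs is not needed to estimate the optimal gain at the usual rate, but it matters for learning a policy. On polynomially large state spaces, one empirical kernel with dependent rows raises the AMDP sample complexity from order $H/\varepsilon^2$ to order $H^3/\varepsilon^4$, apart from the factor $\log|S|$. Logarithmically many independent kernels remove the gap up to logarithmic factors, even with inexact solvers.

We prove a matching lower bound in $k$ only for $k=1$. Whether a constant number of batches can give the rate $\tilde O(H/\varepsilon^2)$ remains open. We have also assumed that $H$ is known, and have not optimized the exponent $28$.

## REFERENCES

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

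Z. Chen, C. Lu, and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

M. G. Crandall and T. M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *American Journal of Mathematics*, 93:265–298, 1971.

J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698, 2025.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

M. Gheshlaghi Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.

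M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.

Y. Sapronov and N. Yudin. Optimal approximation of average reward Markov decision processes.

S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

M. Zurek and Y. Chen. Span-based optimal sample complexity for average reward MDPs. arXiv:2311.13469, 2023.

M. Zurek and Y. Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616, 2024.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A PROOFS

For a fixed row $(s,a)$, write $d(s')=V(s')-V(s)$. Then $\Delta_Q=r-(1-\gamma)V(s)+\gamma Qd$.

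We will use the following fact. Let $w,w'>0$, $\alpha\ge0$ and $x=\mathrm{clip}(\Delta'/w')$. Then

$$\Delta-xw\ge\Delta'-xw'-\alpha w\quad\Longrightarrow\quad\mathrm{clip}(\Delta/w)\ge x-\alpha.\tag{11}$$

This is trivial if $x=-1$. Otherwise $\Delta'-xw'\ge0$, so $\Delta/w\ge x-\alpha$. Clipping preserves this inequality because $x-\alpha\le1$.

### A.1 Proof of Lemma 1

*Proof.* Let $E=V'-V$ and $e=\|E\|$. Fix $(s,a)$ and put $x=R_Q(V')(s,a)$. The function $\psi$ is $\frac14$-Lipschitz and $\gamma\ge\frac12$. So $\varphi(d)=\gamma d-x\psi(d)$ is nondecreasing and $(\gamma+\frac14)$-Lipschitz. We have

$$\Delta_Q(V)-xw_Q(V)=r-x-(1-\gamma)V(s)+Q\varphi(d).$$

Replacing $V$ by $V'$ increases each $d(s')$ by at most $e-E(s)$, which is nonnegative. The displayed expression therefore increases by at most

$$-(1-\gamma)E(s)+\left(\gamma+\tfrac14\right)(e-E(s))\le\tfrac54(e-E(s)).$$

By (11) and $w\ge1$,

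$$R_Q(V')(s,a)-R_Q(V)(s,a)\le\tfrac54(e-E(s))\le\tfrac52e.$$

It follows that $G_Q(V')(s)-G_Q(V)(s)\le E(s)+\frac58(e-E(s))\le e$. Exchanging $V$ and $V'$ completes the proof. □

### A.2 Proof of Lemma 2

*Proof.* Put $u=\sqrt{B\beta/n}$. We may assume $u\le1$, since otherwise the claim is trivial.

Consider i.i.d. variables with variance $\sigma^2$ and values in an interval of length $L$. By Bernstein's inequality, their sample mean deviates from the mean by at most $\sqrt{2\sigma^2\beta/n}+2L\beta/(3n)$ with probability at least $1-2e^{-\beta}$.

Fix a row and let $w=w_P(V)$. Since $\mathrm{sp}(V)\le B$, we have $Pd^2=8B(w-1)$, $0\le\psi(d)\le B/8$ and $P\psi(d)^2\le B(w-1)/8$. Using $\sqrt{w-1}\le w/2$, we get

$$|(\hat P-P)d|\le2uw+\tfrac23u^2,\qquad|(\hat P-P)\psi(d)|\le\tfrac14uw+\tfrac1{12}u^2.$$

By a union bound, both inequalities hold in all rows with the stated probability. For every $|x|\le1$ they give

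$$\big|(\Delta_{\hat P}-xw_{\hat P})-(\Delta_P-xw)\big|\le3uw.$$

Apply (11) to $(\Delta_P,\Delta_{\hat P})$ and then to $(-\Delta_P,-\Delta_{\hat P})$. □

### A.3 Proof of Lemma 3

*Proof.* Restrict $Q$, $\Delta$ and $w$ to the actions of $\pi$. Recall that $\gamma Qd=\Delta-r+(1-\gamma)V$.

In the first case $\Delta\ge-\alpha w$, so $\gamma Qd\ge-(w+2)$. With $f=V-\min V$,

$$d(s')^2=f(s')^2-f(s)^2-2f(s)d(s').$$

In the second case $\Delta\le\alpha w$, so $\gamma Qd\le w+2$. With $f=\max V-V$,

$$d(s')^2=f(s')^2-f(s)^2+2f(s)d(s').$$

In both cases $0\le f\le B$, and so

$$4B(w-1)\le\gamma Qd^2\le\gamma(Qf^2-f^2)+2B(w+2).$$

This rearranges to $w\le4+\gamma(Qf^2-f^2)/(2B)$. Moreover,

$$(I-\gamma Q)^{-1}\gamma(Qf^2-f^2)=-f^2+(1-\gamma)(I-\gamma Q)^{-1}f^2\le B^2.$$

Hence $(I-\gamma Q)^{-1}w\le4T+B/2\le5T$. Both claims now follow from $V_Q^\pi-V=(I-\gamma Q)^{-1}\Delta$. □

### A.4 Proof of Lemma 4

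*Proof.* By (3),

$$(1+\tau)(X-Y)=\tau\big(G_Q(X)-G_Q(Y)\big)+U-Y+\tau\big(G_Q(Y)-Y\big).$$

Since $G_Q$ is nonexpansive,

$$\|X-Y\|\le\big\|U-Y+\tau(G_Q(Y)-Y)\big\|.\tag{12}$$

This gives (4). Next, $\tau(G_Q(X)-X)=X-U$ and $\|X-U\|\le\|X-Y\|+\|Y-U\|$, so (4) gives (5). For (6), apply (12) to the kernel $Q'$ with $Y=X$, and substitute $U-X=-\tau(G_Q(X)-X)$. □

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $u=\sqrt{B\beta/n}$, so that $\eta=15u+\zeta$. Note that $b\ge2$ and $\tau_k=b$. Define comparison points using the true kernel:

$$X_1=V^*,\qquad X_i=J_{P,\tau_i}(U_{i-1})\ \ (i\ge2),\qquad g_i=\|G_P(X_i)-X_i\|.$$

The point $X_i$ is independent of $\hat P_i$. Apply Lemma 2 conditionally on the earlier stages and take a union bound. With probability at least $1-\delta$, for all $i\le k$,

$$\mathrm{sp}(X_i)\le B\quad\Longrightarrow\quad\|R_{\hat P_i}(X_i)-R_P(X_i)\|\le3u.\tag{13}$$

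We work on this event.

*First stage.* We have $R_P(V^*)\le0$, with equality at optimal actions, so $g_1=0$. By (13), $R_{\hat P_1}(V^*)$ is at most $3u$ everywhere and at least $-3u$ at optimal actions.

Apply Lemma 3 with $Q=\hat P_1$. Use its first part for a true optimal policy and its second part for an empirical optimal policy. This gives $\|\hat V^*-V^*\|\le15uT$ when $3u<1$, and the bound is trivial otherwise. Hence $\|U_1-V^*\|\le\eta T$.

*Later stages.* Assume $24\eta T\le B$. We prove by induction that

$$\|U_i-X_i\|\le\eta\tau_i,\qquad g_i\le2(i-1)b\eta,\qquad\|X_i-V^*\|\le6\eta T.\tag{14}$$

These hold for $i=1$. Suppose they hold for all indices below $i$. Inequality (5) with $Y=X_{i-1}$ gives $g_i\le g_{i-1}+2b\eta$. Inequality (4) gives, for $2\le j\le i$,

$$\|X_j-X_{j-1}\|\le\eta\tau_{j-1}+\tau_jg_{j-1}\le\big(1+2(j-2)\big)\eta\tau_{j-1}.$$

Summing over $j$,

$$\|X_i-V^*\|\le\eta T\sum_{p\ge0}(1+2p)2^{-p}=6\eta T.$$

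Thus $\mathrm{sp}(X_i)\le B/2+12\eta T\le B$, and (13) applies. By (6), $\|U_i-X_i\|\le\zeta\tau_i+\frac32u\tau_i\le\eta\tau_i$. This proves (14).

*The policy.* Lemma 1, (13) and (14) give

$$\|R_{\hat P_k}(U_k)-R_P(X_k)\|\le\tfrac52b\eta+3u\le3b\eta.$$

Also $\max_aR_P(X_k)(s,a)\ge-2g_k$. The returned policy therefore satisfies $R_P(X_k)(s,\pi(s))\ge-\alpha$ with $\alpha=(4k+2)b\eta$.

If $\alpha\ge1$, the right side of (7) is at least $T$ and there is nothing to prove. Otherwise Lemma 3 applies to $X_k$, because $\|X_k-V^*\|\le B/4\le T$. We obtain

$$V^*-V^\pi\le6\eta T+5(4k+2)b\eta T\le33kb\eta T.\qquad\square$$

*Proof of Corollary 1.* In (a), a large enough $C$ gives $\eta\le\varepsilon/(33kT^{1+1/k})$. Then $24\eta T\le\varepsilon\le B$, and Theorem 1 applies.

For (b), equation (1) shows that the discounted Bellman operator does not decrease $\rho^*T+h^*-\max h^*$ and does not increase $\rho^*T+h^*-\min h^*$. So $V^*$ lies between these two vectors. Hence $\|V^*-\rho^*T\|\le H$ and $\mathrm{sp}(V^*)\le2H\le T$.

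Apply (a) with span bound $2H$ and accuracy $H$, enlarging $C$ by a constant factor. This gives $V^\pi\ge\rho^*T-2H$. If $P_\pi^\infty$ is the Cesàro limit of the powers of $P_\pi$, then

$$\rho^\pi=P_\pi^\infty r_\pi=P_\pi^\infty V^\pi/T\ge\rho^*-\varepsilon .$$

The last claim follows from $\|U_1/T-\rho^*\|\le\eta+H/T=\eta+\varepsilon/2$. □

### A.6 Proof of Proposition 1

*Proof.* **Step 1: ambiguous counts.** For $1\le j\le\ell$,

$$\mathrm{KL}\big(\mathrm{Bin}(n,q_j)\,\|\,\mathrm{Bin}(n,q_{j-1})\big)\le\frac{n(\kappa q_0)^2}{q_{j-1}(1-q_{j-1})}\le\frac{8n\kappa^2}m\le\log D.$$

Any two laws satisfy $\sum\min\{p,p'\}\ge\frac12e^{-\mathrm{KL}(p\|p')}$ (Tsybakov, 2009, Lemma 2.6). There are $n+1\le D$ possible counts. So some count $\nu_j$ has probability at least $1/(2D^2)$ under both binomial laws.

**Step 2: a random kernel.** Fix an instance. A *cone* with apex $(t,j)$ is a family of $n$-element *blocks*

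$$K(x,y)\subset C(t+x,\,j+y),\qquad0\le y\le x\le\ell-t.$$

For each class $(t,j)$ with $t<\ell$ and each $i\in\{1,\dots,D^3\}$, take two cones:

- $K^+_{t,j,i}$, with apex $(t+1,j)$;
- $K^-_{t,j,i}$, with apex $(t+1,j+1)$.

Choose all blocks uniformly at random, subject to being pairwise disjoint. There are at most $2D^3\ell^2$ cones, and each has at most one block in a given class. The blocks therefore cover a fraction at most $2D^3\ell^2n/N\le\theta:=2D^{-4}$ of each class.

Call a state of layers $0,\dots,\ell$ *free* if it lies in no block. Give each decision state $s$ an independent uniform index $i(s)\in\{1,\dots,D^3\}$. Define a kernel $\tilde P$ by four rules.

1. At a decision state in a block $K(x,y)$, the good row is uniform on $K(x+1,y)$ and the bad row is uniform on $K(x+1,y+1)$, in the same cone.
2. At a free decision state $s\in C(t,j)$, the good row is uniform on $K^+_{t,j,i(s)}(0,0)$ and the bad row is uniform on $K^-_{t,j,i(s)}(0,0)$.
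3. If $z$ is in layer $\ell$ and in $K^\pm_{t,j,i}(x,y)$, every coin row of its chain shows exactly $\nu_{j+y+1}$ successes out of $n$.
4. If $z\in C(\ell,j)$ is free, the coin rows of its chain show independent $\mathrm{Bin}(n,q_j)$ counts.

Rows of bonus states are deterministic and correct. In rule 3 the class of $z$ is $(\ell,j+y)$ for the sign $+$ and $(\ell,j+y+1)$ for the sign $-$. In either case the displayed count has probability at least $1/(2D^2)$ under the true law.

**Step 3: exact marginals.** For a fixed row, let $p$ be the law required of a batch and $\tilde p$ its law under $\tilde P$. We claim that $\tilde p\le(1+\lambda)p$ pointwise, where $\lambda=4D^{-2}$.

Consider a decision row in layer $t$. Which block it uses is determined by the indices and the blocks of layer $t$. These are independent of the blocks of layer $t+1$. So the row is uniform on a uniformly random $n$-subset of the correct class. This is the law $p$ conditioned on having no repeated sample. That event has probability at least $1-n^2/N\ge1/(1+\lambda)$.

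For a coin row, rule 4 contributes at most $p$. Rule 3 adds mass at most $\theta$, and only at counts where $p\ge1/(2D^2)$. Thus $\tilde p\le(1+2D^2\theta)p=(1+\lambda)p$.

Now define the batch. With probability $1/(1+\lambda)$, put $\hat P=\tilde P$. Otherwise draw the rows independently, each from its law $((1+\lambda)p-\tilde p)/\lambda$. Every row of $\hat P$ then has exactly the law $p$.

**Step 4: proof of (i).** Fix $D$ rows. Compare $\tilde P$ with the kernel that applies rules 2 and 4 to all states, free or not. The two agree on the fixed rows except with probability $D\theta$.

The decision states involved have distinct indices except with probability $D^2/(2D^3)$. Given distinct indices, the decision rows of the comparison kernel use distinct blocks. These blocks amount to drawing at most $Dn$ states without replacement from classes of size $N$. That is within total variation distance $(Dn)^2/N\le D^{-6}$ of drawing with replacement. The coin rows of the comparison kernel are independent of each other and of the blocks.

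Including the mixture in Step 3, the distance from independence is at most

$$2D^{-3}+\frac1{2D}+D^{-6}+4D^{-2}\le\frac1D.$$

**Step 5: a symmetry that the data cannot see.** Draw the instance at random, with uniform partitions and independent uniform names for the good actions. A *configuration* consists of the instance, the blocks, the indices and the counts of rule 4. Its probability depends only on the classes of the free states of layer $\ell$ and on their counts.

For each class $(t,j)$ with $t<\ell$, define a map $\sigma_{t,j}$ on configurations:

- For all $i,x,y$, exchange the sets $K^+_{t,j,i}(x,y)$ and $K^-_{t,j,i}(x,y)$. Move their states between the classes $(t+1+x,\,j+y)$ and $(t+1+x,\,j+y+1)$ accordingly.
- Exchange the good and bad actions at every free state of $C(t,j)$.

The exchanged blocks have equal sizes, so the result is a valid configuration. The free states keep their classes and counts. Thus $\sigma_{t,j}$ is a probability-preserving involution.

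It also leaves $\tilde P$ unchanged. Rule 1 depends only on positions inside a cone. Rule 3 does not depend on the sign of the cone. Rule 4 is unaffected. In rule 2, the exchange of cones cancels the exchange of actions.

**Step 6: proof of (ii).** Fix the internal randomness of the algorithm, and let $\pi$ be its output on $\tilde P$. Let $\mu_{t,j}$ be the average, over the free states of $C(t,j)$, of the probability that $\pi$ takes the bad action.

The map $\sigma_{t,j}$ does not change $\pi$. It replaces $\mu_{t,j}$ by $1-\mu_{t,j}$ and leaves every other entry of $\mu$ unchanged. Let $\mathcal F_t$ be generated by the entries of $\mu$ in layers before $t$. Then

$$\mathbb E[\mu_{t,j}\mid\mathcal F_t]=\tfrac12 .$$

Consider the chain on classes that starts at $(0,0)$ and makes a mistake at $(t,j)$ with probability $\mu_{t,j}$. Its distribution $p_t$ on layer $t$ is $\mathcal F_t$-measurable. So $Z_t=\sum_jp_t(j)\mu_{t,j}$ lies in $[0,1]$, is $\mathcal F_{t+1}$-measurable, and has conditional mean $1/2$ given $\mathcal F_t$. By the Azuma–Hoeffding inequality,

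$$\mathbb P\Big(\sum_{t<\ell}Z_t<\ell/4\Big)\le e^{-\ell/8}<0.02.$$

A true episode enters each class at a uniform state, which is free with probability at least $1-\theta$. It can therefore be coupled with this chain so that the two agree except with probability $\ell\theta$. Hence $M(\pi)\ge\sum_tZ_t-\ell^2\theta$. This is at least $\ell/5$ whenever $\sum_tZ_t\ge\ell/4$.

On input $\hat P$, the event $M(\pi)\ge\ell/5$ thus has probability at least $0.98/(1+\lambda)\ge0.9$. The bound persists after averaging over the randomness of the algorithm. Since it holds on average over instances, it holds for some fixed instance. □

### A.7 Proof of Theorem 2

*Proof.* Take $m=\lfloor H/2\rfloor\ge4$ and $D=\lfloor\bar S^{1/14}\rfloor$.

In case (a), put $\ell=\lfloor T/8\rfloor\ge32$ and $\kappa=32\varepsilon/\ell^2$. Then $\gamma^m\ge1-m/T\ge1/2$ and $\ell\kappa\le512\varepsilon/T\le1/2$. By (10), the span is at most $(m+32\varepsilon)/2\le H$. A policy with $M(\pi)\ge\ell/5$ loses at least $32\varepsilon/20>\varepsilon$.

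In case (b), put $\ell=\lfloor H/(32\varepsilon)\rfloor\ge32$ and $\kappa=32\varepsilon/\ell$. Then $\ell\kappa\le1/4$. By (9), the span is at most $(m+H)/2\le H$. A policy with $M(\pi)\ge\ell/5$ loses at least $32\varepsilon/30>\varepsilon$.

In both cases $m/\kappa^2\ge c_1\Lambda$ for an absolute constant $c_1>0$. Also $D\ge\bar S^{1/28}\ge\Lambda\ge\max\{\ell,m\}$, so $\log D\ge\frac1{28}\log\bar S$. For small enough $c$, the assumption $n\le c\Lambda\log\bar S$ therefore gives $8n\kappa^2\le m\log D$. It also gives

$$n\le28c\,\Lambda\bar S^{1/28}\le28c\,\bar S^{1/14}\le D-1.$$

All conditions of Section 3 hold, and the MDP has at most $D^{14}\le\bar S$ states. Proposition 1 yields both claims. □
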